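# Polynomial acceleration of linear iterative methods by over-relaxed steplength optimization

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a linear iteration for a symmetric positive definite problem, such as a symmetric multigrid V-cycle, whose error iteration is symmetric, positive semi-definite and of norm at most $1-1/\kappa$. Blocks of unmodified steps alternate with blocks of steps in which the optimal steplength is multiplied by a fixed $\omega\in(1,2)$. Either kind of step alone needs order $\kappa$ iterations in the worst case. We prove that, for large $\kappa$, one problem-independent schedule reduces the energy norm of the error by a factor $\kappa$ within $\kappa^{0.61}$ iterations, in every dimension. This is nearly sharp: the best exponent attainable with $\kappa^{o(1)}$ blocks lies between $0.597$ and $0.607$. The case $\omega=1$ remains open.

## 1. Introduction

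Reusken [12] analyzed what a linear iteration gains when the length of its correction is chosen by minimizing the energy. The worst-case contraction number $\lambda$ improves to $\lambda/(2-\lambda)$. The gain is larger if the error has first been shaped by some steps of the basic method, and his multigrid experiments show the two operations complementing each other. This raises the question of how far their interplay can go. Is the gain always a constant factor, or can it change the order of the iteration count?

We show that it can change the order. Let the contraction number of the basic method be at most $1-1/\kappa$. A *line search step* is a basic step whose correction is scaled by $\omega$ times the optimal steplength. Here $\omega\in(1,2)$ is fixed and may be arbitrarily close to $1$.

If a fixed number of basic steps is followed by a single line search step, and this pattern is repeated, order $\kappa$ iterations are still needed (Lemma 2.3). If long blocks of basic steps alternate with long blocks of line search steps, then $\kappa^{0.607+o(1)}$ iterations reduce the error by a factor $\kappa$ (Theorem 1). With growing block lengths the method needs no knowledge of $\kappa$, at an arbitrarily small loss in the exponent. In the other direction, an arrangement with at most $S\le\kappa^{1/8}$ blocks of line search steps needs more than $\kappa^{0.597}S^{-0.8}$ iterations on some problem (Theorem 2). So with few blocks the exponent is close to $3/5$, and is neither $1$ nor $1/2$.

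The method decreases the energy in every step and keeps no information from earlier steps. Its long steps are not prescribed; they all come from the line search.

The slow zigzag of exact line search was explained by Akaike [1]. Relaxed steplengths were proposed by Raydan and Svaiter [11], and their asymptotic dynamics are studied in [8]; see also [4]. The closest earlier methods are those of De Asmundis et al. [5] and of Gonzaga and Schneider [6]. They interleave exact line search steps with short steps and observe large gains numerically. We know of no earlier worst-case bound of order below $\kappa$ for an alternation of unit steps and line search steps with fixed relaxation.

The order $\sqrt\kappa$ is attained by conjugate gradients, which store a search direction, and by steplengths prescribed from spectral bounds [13], [10]; for random steplengths see [9]. Schedules of prescribed steps for general convex functions are surveyed in [2]. Superlinear asymptotic results for a non-monotone method that repeats each optimal steplength are given in [7]. Our results identify what steplength optimization itself can achieve. They are asymptotic in $\kappa$, with large constants, and do not recommend the method over conjugate gradients.

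Section 2 defines the method. Section 3 describes the steplengths within one block. The upper and lower bounds are proved in Sections 4 and 5, and Section 6 treats V-cycles.

## 2. Linear iterations with blocks of steplength optimization

Let $U$ be a finite dimensional real space with scalar product $\langle\cdot,\cdot\rangle$, and let $L$ be symmetric positive definite. We write $(u,v)=\langle Lu,v\rangle$ and $\|\cdot\|$ for the energy inner product and norm. To solve $Lu^*=f$ we are given a basic iteration $\phi(u,f)=Mu+(I-M)L^{-1}f$.

**Assumption 2.1.** $M$ is symmetric with respect to $(\cdot,\cdot)$, positive semi-definite, and $\|M\|\le1-1/\kappa$. Equivalently, $H:=I-M$ is symmetric with spectrum in $[1/\kappa,1]$.

Fix $\omega\in(1,2)$. Given $u\ne u^*$, let $d=\phi(u,f)-u$ and replace $u$ by $u+td$, where
$$
t=1\quad\text{(basic step)},\qquad\text{or}\qquad
t=\omega\,\frac{\langle f-Lu,d\rangle}{\langle Ld,d\rangle}\quad\text{(line search step)}.
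$$
For $\omega=1$ the second step is the one studied in [12]. A *block* is a maximal sequence of consecutive steps of one kind. A *sweep* is a block of basic steps followed by a block of line search steps.

With steplengths $t_0,t_1,\dots$ the errors are
$$
v_k=p_k(H)v_0,\qquad p_k(x)=\prod_{i<k}(1-t_ix).
$$
Put $a_k=(v_k,Hv_k)$ and $b_k=\|Hv_k\|^2$. A line search step has $t_k=\omega a_k/b_k$.

**Lemma 2.2.** Every step satisfies $1\le t_k\le2\kappa$ and
$$
\|v_{k+1}\|^2\le\bigl(1-(2-\omega)t_k/\kappa\bigr)\|v_k\|^2 .
$$

*Proof.* We have $1/\kappa\le b_k/a_k\le1$, and $t_kb_k\le\omega a_k$ for both kinds of step. Hence $\|v_k\|^2-\|v_{k+1}\|^2=2t_ka_k-t_k^2b_k\ge(2-\omega)t_ka_k$. Finally, $a_k\ge\|v_k\|^2/\kappa$. □

The next lemma shows why blocks of line search steps are needed. It also holds for $\omega=1$.

**Lemma 2.3.** Let $0\le m\le(2-\omega)\kappa/4-1$. Repeat the cycle consisting of $m$ basic steps and one line search step. There are a two-dimensional problem and a starting error for which every cycle multiplies the norm of the error by at least $1-5(m+1)/\kappa$.

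*Proof.* Take the eigenvalues $\mu=1/\kappa$ and $\xi=1/(m+1)$, and consider the equation
$$
(t\xi-1)(1-\xi)^m=(1-t\mu)(1-\mu)^m .
$$
At $t=\omega/\xi$ the left side is at most $\omega-1$, and the right side is at least $1-3(m+1)\mu>\omega-1$. At $t=4/\xi$ the left side is at least $3/e>1$. So there is a solution $t$ between these values, and it satisfies $\mu<\omega/t<\xi$.

We can therefore choose the starting error so that the first line search step has length $t$. The cycle then multiplies the moduli of both components by the same number $(1-t\mu)(1-\mu)^m\ge1-5(m+1)\mu$. Their ratio is unchanged, so every later cycle does the same. □

In particular, the case $m=0$ shows that line search steps alone need order $\kappa$ iterations.

## 3. The steplengths within one block

From now on $C$ and $c$ denote positive constants that depend only on $\omega$. The same holds for the constants in $O(\cdot)$, and $\kappa$ is large in terms of $\omega$. We put
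$$
\Lambda=\log\kappa,\qquad D=4\Lambda,\qquad \eta=10^{-7},\qquad G(y)=-\log|1-y|\in(-\infty,\infty].
$$
A step of length $t$ multiplies the component with eigenvalue $x$ by a factor of modulus $e^{-G(tx)}$. Describing steplengths through such logarithmic potentials is customary; see for example [10].

We study a run of $n$ steps that has not yet achieved the desired reduction.

**Assumption 3.1.** $\|v_0\|=1$ and $\|v_n\|\ge1/\kappa$.

By Lemma 2.2, this implies
$$
n\le T:=\sum_{k<n}t_k\le\frac{2\kappa\Lambda}{2-\omega},\qquad
\kappa^{-3}\le a_k\le1,\qquad \kappa^{-4}\le b_k\le1\quad(0\le k\le n).\tag{1}
$$

Let $g_k=Hv_k/\|Hv_k\|$. Let $\rho_k$ be the probability distribution on the eigenvalues of $H$ whose weights are the squared norms of the spectral components of $g_k$. Its mean and standard deviation are $h_k=(g_k,Hg_k)$ and $\sigma_k=\|(H-h_k)g_k\|$. Put
$$
z_k=t_kh_k,\qquad V_k=t_k^2\sigma_k^2,\qquad
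\ell_k=\log\frac{a_k^{2/\omega}}{b_k}-\log\frac{a_{k+1}^{2/\omega}}{b_{k+1}} .
$$

**Lemma 3.2.** There is a number $\ell_*=\ell_*(\omega)>0$ such that the following holds.

(a) For every line search step, $\ell_k\ge0$. The sum of the $\ell_k$ over a block of line search steps is at most $10\Lambda$.

(b) If $k$ is a line search step and $\ell_k\le\ell_*$, then $(z_k-2)^2+V_k\le C\ell_k$.

(c) If $k$ and $k+1$ are both as in (b), then $|\log(h_{k+1}/h_k)|\le C(\ell_k+\ell_{k+1})$.

*Proof.* Expanding $v_{k+1}=(I-t_kH)v_k$ and using $t_kb_k=\omega a_k$ gives
$$
q:=\frac{a_{k+1}}{a_k}=1+\omega(z_k-2),\qquad \frac{b_{k+1}}{b_k}=(z_k-1)^2+V_k .
$$
In particular $z_k-1=(q+\omega-1)/\omega>0$, and
$$
\ell_k=2\psi(q)+\log\Bigl(1+\frac{V_k}{(z_k-1)^2}\Bigr),\qquad
\psi(q)=\log\frac{q+\omega-1}{\omega}-\frac{\log q}{\omega}.\tag{2}
$$
As a function of $\log q$, $\psi$ vanishes together with its first derivative at $q=1$. Since $\omega>1$, its second derivative is positive everywhere. Hence $\psi(q)\ge c\min(\log^2q,|\log q|)$. This proves $\ell_k\ge0$ and (b).

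The sum in (a) telescopes, and $\kappa^{-6}\le a_k^{2/\omega}/b_k\le\kappa^4$ by (1).

For (c), let $\vartheta$ be the acute angle between the lines spanned by $g_k$ and $g_{k+1}$. The vector $g_{k+1}$ is a multiple of $(1-z_k)g_k-t_k(H-h_k)g_k$, so $\tan\vartheta=\sqrt{V_k}/(z_k-1)$. By symmetry of $H$,
$$
(h_{k+1}-h_k)(g_k,g_{k+1})=\bigl((H-h_k)g_k,g_{k+1}\bigr)-\bigl(g_k,(H-h_{k+1})g_{k+1}\bigr).
$$
Since $(H-h_j)g_j\perp g_j$, the right side has modulus at most $(\sigma_k+\sigma_{k+1})\sin\vartheta$. Using $\sigma_j=h_j\sqrt{V_j}/z_j$ and (b), we obtain
$$
|h_{k+1}-h_k|\le(\sigma_k+\sigma_{k+1})\tan\vartheta\le C(\ell_k+\ell_{k+1})\max(h_k,h_{k+1}).
$$
This gives (c), after decreasing $\ell_*$ if necessary. □

**Active eigenvalues.** We call an eigenvalue $x$ *active at step* $k$ if $p_k(x)\neq0$ and $|p_j(x)|\le\kappa^4|p_k(x)|$ for all $0\le j\le n$. For such $x$,
$$
\sum_{j\le i<k}G(t_ix)\le D\quad(j\le k),\qquad\qquad
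\sum_{k\le i<j}G(t_ix)\ge-D\quad(j\ge k).\tag{3}
$$
The first inequality says that all earlier damping of this component has been undone, up to a power of $\kappa$.

**Lemma 3.3.** The eigenvalues that are not active at step $k$ have $\rho_k$-measure at most $\kappa^{-2}$.

*Proof.* By (1),
$$
\int\max_j\frac{p_j(x)^2}{p_k(x)^2}\,d\rho_k(x)\le\sum_{j=0}^n\frac{b_j}{b_k}\le(n+1)\kappa^4\le\kappa^6 .
$$
Now apply Markov's inequality. □

**Lemma 3.4.** Every block of line search steps can be partitioned into at most $C\Lambda$ single steps, called *exceptional*, and at most $C\Lambda$ sets of consecutive steps, called *stretches*. Each stretch $\Delta$ has an eigenvalue $x_\Delta$, called its *level*, such that:

(a) $x_\Delta$ is active at the first step of $\Delta$;

(b) $2e^{-\eta}\le t_kx_\Delta\le2e^{\eta}$ for all $k\in\Delta$;

(c) $\sum_{k\in\Delta}G(t_kx)\ge-D$ for all $0<x\le x_\Delta$.

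*Proof.* Take a small $\varepsilon=\varepsilon(\omega)\le\ell_*$. Go through the block and add steps to the current stretch as long as the sum of their $\ell_k$ stays at most $\varepsilon$. Declare the step that would violate this exceptional, and start a new stretch after it. Empty stretches are discarded. By Lemma 3.2(a) there are at most $10\Lambda/\varepsilon$ exceptional steps, and at most one more stretch.

Let $k_0$ be the first step of a stretch $\Delta$. By Lemma 3.2(b) and (c), $z_k=2+O(\sqrt\varepsilon)$ and $h_k/h_{k_0}=1+O(\varepsilon)$ on $\Delta$. By Chebyshev's inequality and Lemma 3.3, some eigenvalue $x_\Delta$ that is active at step $k_0$ satisfies
$$
|x_\Delta-h_{k_0}|\le2\sigma_{k_0}=O(\sqrt\varepsilon)\,h_{k_0}.
$$
Thus $t_kx_\Delta=2+O(\sqrt\varepsilon)$ on $\Delta$. This proves (a) and (b) if $\varepsilon$ is small enough.

If $x\le e^{-\eta}x_\Delta$, then $t_kx\le2$ and every term in (c) is nonnegative. Otherwise $1<t_kx\le t_kx_\Delta$, so $G(t_kx)\ge G(t_kx_\Delta)$. In this case (c) follows from the second inequality in (3). □

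## 4. Improvement due to alternating blocks

We first outline the argument. A step at level $x$ has length about $2/x$. It is neutral for the eigenvalue $x$, damps smaller eigenvalues and amplifies larger ones. Before a level can be used again, its damping must be undone by steps at lower levels, and these are longer. This gives one inequality for each level. We add the inequalities, weighted with the numbers of steps, so that the interaction of any two levels has a definite sign. What remains is a lower bound for $T$ that conflicts with (1).

The main difficulty is that the levels may change from one sweep to the next. We first find sweeps in which they recur.

**Cells.** Let $\nu=\lceil\Lambda^{1/3}\rceil$, $w=\nu\eta$, $B_0=\lfloor\Lambda/w\rfloor+1$ and $B=\nu B_0$. The *fine cells* are the intervals $(e^{-j\eta},e^{-(j-1)\eta}]$, $1\le j\le B$. They cover $[1/\kappa,1]$. Grouping $\nu$ consecutive fine cells gives $B_0$ *coarse cells*. Put
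$$
S_0=(2B)^{2B_0+1}=\exp\bigl(O(\Lambda^{2/3}\log\Lambda)\bigr).
$$

Until Theorem 1 we assume that the run consists of $S_0$ sweeps, that every block has at least $m$ steps, and that Assumption 3.1 holds. A set of sweeps *uses* a cell if one of its stretches has its level in that cell. The next proof is a decrement argument of the kind familiar from combinatorics.

**Lemma 4.1.** There are

- a set $\Omega$ of consecutive sweeps, divided into $2B$ consecutive nonempty parts,
- a partition of $(e^{-B\eta},1]$ into fine cells and at most $2\nu$ coarse cells, and
- a number $\pi(A)\in\{1,\dots,2B\}$ for each cell $A$ of this partition,

with the following properties. If $A$ lies below $A'$, then $\pi(A)>\pi(A')$. If $\Omega$ uses $A$, then part number $\pi(A)$ uses $A$.

*Proof.* For a set of sweeps, let $P$ be the number of fine cells it uses plus $\nu$ times the number of coarse cells it uses. Then $0\le P\le2\nu B_0$.

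Start with all $S_0$ sweeps and divide them into $2B$ equal consecutive parts. If $P$ is smaller by at least $\nu$ for some part, pass to that part and repeat. This happens at most $2B_0$ times, so the process ends with a set $\Omega$ of at least $2B$ sweeps. Every part of $\Omega$ uses all coarse cells used by $\Omega$. Every part misses fewer than $\nu$ of the fine cells used by $\Omega$.

For an offset $o\in\{1,\dots,B\}$, call fine cell number $j$ *bad* if it is used by $\Omega$ but not by part $j+o$. Summed over all offsets, the number of bad cells is at most $2B\nu$. Fix an offset with at most $2\nu$ bad cells.

Keep each coarse cell that contains a bad fine cell, and split all other coarse cells into fine cells. Set $\pi(A)=j+o$, where $j$ is the number of the highest fine cell contained in $A$. □

From now on "cell" means a cell of this partition. Write $A=(Y_A,X_A]$, and put
$$
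\delta=2\cdot10^{-3},\qquad s=1.214 .
$$
We write $A\prec A'$ if $X_A\le e^{-\delta}Y_{A'}$. Let $\mathcal N(A)$ be the union of $A$ and those cells $A''$ below $A$ that do not satisfy $A''\prec A$. It is an interval $(Z_A,X_A]$, and
$$
Z_A\ge e^{-\delta-2w}X_A,\qquad\text{and}\qquad
Z_A\ge e^{-\delta-2\eta}X_A\ \text{ if all cells in $\mathcal N(A)$ are fine.}\tag{4}
$$

For $A\prec A'$ define
$$
\gamma(A,A')=\min\Bigl\{G(y):\ \frac{2e^{-\eta}Z_A}{X_{A'}}\le y\le\frac{2e^{\eta}X_A}{Y_{A'}}\Bigr\},\qquad
\alpha(A,A')=\log\Bigl(\frac{2e^\eta X_{A'}}{Y_A}-1\Bigr).
$$
Both numbers are positive, since $0<y\le2e^{\eta-\delta}<2$ in the minimum.

Let $n_A$ be the number of steps in parts $1,\dots,\pi(A)$ of $\Omega$ that belong to stretches with level in $A$. Let $R$ be the total number of stretches and exceptional steps in the run, so that $R\le CS_0\Lambda$.

**Lemma 4.2.** If $n_A>0$, then
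$$
mZ_A+\sum_{A':\,A\prec A'}n_{A'}\,\gamma(A,A')\ \le\ \sum_{A'':\,A''\prec A}n_{A''}\,\alpha(A'',A)+2RD .\tag{5}
$$

*Proof.* By Lemma 4.1, part $\pi(A)$ contains a stretch with level in $A$. Let $k_A$ be its first step. Take the steps of $\Omega$ before $k_A$, and delete all stretches with level in $\mathcal N(A)$.

The remaining steps form at most $R$ maximal intervals. Each interval is followed immediately by a stretch whose level $x$ lies in $(Z_A,X_A]$. By Lemma 3.4(a) and (3), the sum of $G(t_ix)$ over the interval is at most $D$. We add these inequalities, each with its own $x$, and bound the terms from below.

A basic step contributes $G(x)\ge x\ge Z_A$. At least $m$ basic steps occur, because $\Omega$ begins with a block of them.

An exceptional step contributes at least $-\log(2\kappa)\ge-D$.

A stretch whose level lies in a cell above $A$ is contained in a single interval. It contributes at least $-D$ by Lemma 3.4(c). If its cell $A'$ satisfies $A\prec A'$, we use Lemma 3.4(b) instead: each of its steps contributes at least $\gamma(A,A')>0$. All the steps counted by $n_{A'}$ occur before $k_A$, since $\pi(A')<\pi(A)$.

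Every remaining step belongs to a stretch with level in a cell $A''\prec A$. By Lemma 3.4(b) it contributes at least $-\alpha(A'',A)$. There are at most $n_{A''}$ such steps for each $A''$, since $\pi(A'')>\pi(A)$.

The contributions $-D$ add up to at least $-RD$. This proves (5). □

**Lemma 4.3.** There are weights $W_A$ with
$$
X_A^{-s}\le W_A\le e^{C\Lambda^{2/3}}X_A^{-s}
$$
such that $W_A\,\gamma(A,A')\ge W_{A'}\,\alpha(A,A')$ whenever $A\prec A'$.

*Proof.* Let $A\prec A'$, put $\beta=X_{A'}/X_A\ge e^\delta$, and abbreviate $\gamma=\gamma(A,A')$ and $\alpha=\alpha(A,A')$. Let $a=s-1=0.214$. We use
$$
\log(2r)\le\frac{2^a}{ea}\,r^a\le1.994\,r^a\qquad(r>0).\tag{6}
$$

*Case 1: $A'$ and all cells in $\mathcal N(A)$ are fine.* Then $\alpha=\log(2e^{2\eta}\beta-1)$. By (4), the numbers $y$ in the definition of $\gamma$ satisfy
$$
2e^{-\delta-3\eta}/\beta\le y\le2e^{2\eta}/\beta .
$$
If $y\le1$, then $G(y)\ge y$, and (6) gives
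$$
\beta^sG(y)\ge2e^{-\delta-3\eta}\beta^a\ge1.994\,e^{\eta}\beta^a\ge\alpha .
$$
If $y>1$, we use $e^{2\eta}\le\cosh\delta\le\cosh\log\beta$ to get
$$
(y-1)(2e^{2\eta}\beta-1)\le\Bigl(\frac{2e^{2\eta}}\beta-1\Bigr)(2e^{2\eta}\beta-1)
=1+4e^{2\eta}\bigl(e^{2\eta}-\cosh\log\beta\bigr)\le1 .
$$
Hence $G(y)\ge\alpha$. So in this case $\alpha\le\beta^s\gamma$.

*Case 2: arbitrary cells.* If $y\le1$, then $G(y)\ge y\ge e^{-\delta-2w}/\beta$ by (4). If $1<y\le2e^{\eta-\delta}$, then $G(y)\ge2-y\ge\delta$. By (6), $\alpha\le\log(2e^{\eta+w}\beta)\le2e^w\beta^a$. Therefore
$$
\alpha\le\Gamma\beta^s\gamma,\qquad \Gamma:=2\delta^{-1}e^{\delta+3w}.
$$

Call a cell $A$ *irregular* if $\mathcal N(A)$ contains a coarse cell of the partition, or if the cell immediately above $A$ is coarse. Each coarse cell makes at most $\delta/\eta+3$ cells irregular. So there are $O(\nu)$ irregular cells.

Let $i(A)$ be the number of irregular cells at or above $A$, and set $W_A=X_A^{-s}\Gamma^{i(A)}$. Since $\log\Gamma=O(\nu)$, the stated bounds on $W_A$ hold.

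For $A\prec A'$ we have $W_A/W_{A'}=\beta^s\Gamma^{i(A)-i(A')}\ge\beta^s$, which settles Case 1. If the pair is not in Case 1, then $A$ or the cell immediately below $A'$ is irregular. Hence $i(A)>i(A')$, and Case 2 applies. □

**Theorem 1.** Let $\omega\in(1,2)$. There are constants $C_0$ and $\kappa_0$, depending only on $\omega$, with the following property. Let Assumption 2.1 hold with $\kappa\ge\kappa_0$, and put
$$
E=\bigl\lceil\exp\bigl(C_0(\log\kappa)^{2/3}\log\log\kappa\bigr)\bigr\rceil=\kappa^{o(1)} .
$$
Then any $E$ consecutive sweeps in which every block has at least $m=\lceil E\kappa^{0.607}\rceil$ steps reduce the energy norm of the error by at least a factor $\kappa$. This holds in every dimension and for every starting error.

*Proof.* Choose $C_0$ so large that $E\ge S_0$, and suppose that the reduction is not achieved. The norm of the error never increases. So, after scaling, the first $S_0$ sweeps satisfy Assumption 3.1.

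Multiply (5) by $n_AW_A$ and sum over all cells. A pair $A\prec A'$ contributes $n_An_{A'}W_A\gamma(A,A')$ on the left and $n_An_{A'}W_{A'}\alpha(A,A')$ on the right. By Lemma 4.3 we may drop both terms. This leaves
$$
m\sum_An_AW_AZ_A\le2RD\sum_An_AW_A .\tag{7}
$$

By (4), and since $X_A\le1$ and $s>1$, we have $W_AZ_A\ge e^{-\delta-2w}$. The sum $\sum_An_A$ counts at least all non-exceptional line search steps in the first sweep of $\Omega$. It is therefore at least $m-C\Lambda\ge m/2$.

A step $k$ counted by $n_A$ has $t_k\ge1/X_A$ by Lemma 3.4(b). Hence
$$
\sum_An_AX_A^{-s}\le\sum_kt_k^s\le T^s .
$$
Inserting these estimates and (1) into (7) gives
$$
m^2\le4RD\,e^{\delta+2w}e^{C\Lambda^{2/3}}\,T^s\le\exp\bigl(C\Lambda^{2/3}\log\Lambda\bigr)\,\kappa^{1.214}.
$$
The last constant $C$ does not depend on $C_0$. For large $C_0$ this contradicts $m\ge E\kappa^{0.607}$. □

**Corollary 4.4.** Let $\omega\in(1,2)$ be fixed, let Assumption 2.1 hold, and let $\kappa\to\infty$.

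(a) With the constant block length $m$ of Theorem 1, the error is reduced by a factor $1/\epsilon$ within $\kappa^{0.607+o(1)}\bigl(1+\log(1/\epsilon)\bigr)$ steps, uniformly in $\epsilon\in(0,1)$.

(b) Fix integers $p\ge2$ and $r\ge1$, and let both blocks of sweep number $j$ have $j^p$ steps. Then the error is reduced by a factor $\kappa^r$ within $\kappa^{0.607(1+1/p)+o(1)}$ steps.

*Proof.* For (a), apply Theorem 1 repeatedly; each application takes $2mE$ steps. For (b), the blocks are long enough from sweep $j_0=\lceil m^{1/p}\rceil$ on. So $j_0+rE$ sweeps suffice, and they contain at most $2(j_0+rE)^{p+1}$ steps. □

The schedule in (b) uses no information about the problem. Already $p=2$ gives an exponent below $0.92$, and $p=300$ gives one below $0.61$.

## 5. A lower bound

We now choose a spectrum whose upper part is concentrated near a geometric sequence. Lemma 3.4 then confines almost all line search steplengths to a geometric sequence, apart from very long ones. Such steplengths cannot reach the Chebyshev order.

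**Theorem 2.** Let $\omega\in(1,2)$, let $\kappa$ be sufficiently large in terms of $\omega$, and let $1\le S\le\kappa^{1/8}$. There are a problem satisfying Assumption 2.1 and a starting error $v_0$ with the following property. Consider any sequence of at most $\kappa^{0.597}S^{-0.8}$ basic and line search steps that contains at most $S$ blocks of line search steps. Then the final error has norm greater than $\|v_0\|/\kappa$. The order of the steps may be chosen with full knowledge of the problem.

*Proof.* Let $\theta=\log12/\log64=0.59749\ldots$ and $K=\lceil C_1S\Lambda\rceil$, where $C_1=C_1(\omega)\ge1$ is fixed below. Let $J$ be the largest integer with $64^J\le\kappa/(8K^3)$. Then $0\le J\le\Lambda$. Put
$$
\xi=\frac{64^{-J}}{2K}\ge\frac{4K^2}{\kappa},\qquad n_*=\lfloor S\Lambda\,12^J\rfloor .
$$
Since $3\theta-1<0.8$, we have
$$
n_*\ge c\,\kappa^\theta(S\Lambda)^{1-3\theta}\ge\kappa^{0.597}S^{-0.8}
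$$
for large $\kappa$. It therefore suffices to treat sequences of at most $n_*$ steps.

*The problem.* Consider the $J+2$ intervals
$$
I_j=64^{-j}[e^{-\eta},1]\quad(0\le j\le J),\qquad I_*=[1/\kappa,\xi].
$$
Let $L=H$ be diagonal, with the $n_*+1$ Gauss–Legendre nodes of each interval as its eigenvalues. The basic method is Richardson's iteration. Choose the squared energy norms of the components of $v_0$ proportional to the quadrature weights, with total $1/(J+2)$ on each interval. For every polynomial $p$ of degree at most $n_*$ we then have
$$
\|p(H)v_0\|^2=\frac1{J+2}\sum_{I\in\{I_0,\dots,I_J,I_*\}}\operatorname{avg}_Ip^2 .\tag{8}
$$

Suppose that $n+1\le n_*$ is the first index with $\|v_{n+1}\|\le1/\kappa$. Apply Lemma 3.4 to the first $n$ steps. Count the last step as exceptional if it is a line search step. Then there are at most $CS\Lambda$ exceptional steps.

*A weighted sum of potentials.* Define
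$$
\Theta(t)=\sum_{j=0}^J12^j\operatorname{avg}_{x\in I_j}G(tx).
$$
Since $\|v_{n+1}\|\le1$, (8) gives $\operatorname{avg}_{I_j}p_{n+1}^2\le J+2$. By Jensen's inequality,
$$
\sum_{k\le n}\Theta(t_k)\ge-12^J\log(J+2).\tag{9}
$$

The singularity of $G$ is integrable, and $G(y)\le2y$ for $y\le1/2$. Hence $\operatorname{avg}_{I_j}G(tx)\le C\min(1,64^{-j}t)$. It follows that $\Theta(t)\le C\min(t,64^J)^\theta$ for $t\ge1$.

So $\Theta(t_k)\le C12^J$ for exceptional steps. For basic steps, and for steps in stretches with level in $I_0$, $I_1$ or $I_2$, both $t_k$ and $\Theta(t_k)$ are at most $C$.

Next consider a step in a stretch with level in $I_i$, where $i\ge3$. For $x\in I_{i+d}$, Lemma 3.4(b) gives $t_kx\in2\cdot64^{-d}[e^{-2\eta},e^{2\eta}]$. The terms with $d<0$ are negative, and we keep only three of them:
$$
12^{-i}\,\Theta(t_k)\le\sum_{d\ge1}12^dG\bigl(2\cdot64^{-d}e^{2\eta}\bigr)+G\bigl(2e^{-2\eta}\bigr)-\sum_{d=1}^312^{-d}\log\bigl(2\cdot64^de^{-2\eta}-1\bigr).
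$$
In the first sum, the terms $d=1,2,3$ are below $0.3810$, $0.0704$ and $0.0132$, and the rest add up to less than $0.0031$. The middle term is below $10^{-6}$. The terms of the last sum exceed $0.4036$, $0.0625$ and $0.0076$. Hence
$$
\Theta(t_k)\le-0.005\cdot12^i\le-c\,t_k^\theta .
$$

Finally, consider a step in a stretch with level in $I_*$. Then $t_kx>3$ on every $I_j$, so $\Theta(t_k)\le-12^J\log2$.

In summary, every step satisfies
$$
\Theta(t_k)\le-c\min(t_k,64^J)^\theta+C,
$$
with an additional term $C12^J$ if it is exceptional. Insert this into (9), divide by $12^J=(64^J)^\theta$, and use $n+1\le S\Lambda12^J$. We obtain
$$
\sum_{k\le n}\min(64^{-J}t_k,1)\le\sum_{k\le n}\min(64^{-J}t_k,1)^\theta\le CS\Lambda .\tag{10}
$$
This constant $C$ does not depend on $C_1$. We choose $C_1$ at least as large, so that the sums in (10) are at most $K$.

*The lowest interval.* Write $p_{n+1}=P_1P_2$, where $P_1$ collects the factors with $t_k\ge64^J$. By (10), $P_1$ has degree at most $K$, and the steplengths in $P_2$ add up to at most $64^JK$. Hence $P_2\ge1/2$ on $I_*$.

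We have $P_1(0)=1$ and $\kappa\xi\ge4K^2$. The extremal property of Chebyshev polynomials gives
$$
1\le\Bigl(\frac{1+1/(2K)}{1-1/(2K)}\Bigr)^{K}\max_{I_*}|P_1|\le5\max_{I_*}|P_1| .
$$
Expansion in Legendre polynomials gives $\max_{I_*}P_1^2\le(K+1)^2\operatorname{avg}_{I_*}P_1^2$. By (8) and $K^3\le\kappa$,
$$
\|v_{n+1}\|^2\ge\frac1{100(K+1)^2(J+2)}>\kappa^{-2}.
$$
This is a contradiction. □

**Corollary 5.1.** Let $\omega\in(1,2)$ be fixed. Count the steps needed to reduce the error by a factor $\kappa$, in the worst case over all problems satisfying Assumption 2.1 and all starting errors.

(a) For schedules with $\kappa^{o(1)}$ blocks, the best possible exponent of $\kappa$ lies between $0.597$ and $0.607$.

(b) For the schedule of Corollary 4.4(b) with $p=300$, the number of steps lies between $\kappa^{0.59}$ and $\kappa^{0.61}$ for all large $\kappa$.

*Proof.* Part (a) combines Theorems 1 and 2. The upper bound in (b) is Corollary 4.4(b). For the lower bound, the first $\kappa^{0.59}$ steps contain at most $\kappa^{0.002}$ blocks of line search steps, so Theorem 2 applies. □

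## 6. Application to multigrid V-cycles

Consider a Galerkin hierarchy with levels $0,\dots,l$ and an exact solve on level $0$. On level $k$, let the pre-smoother have error iteration $\mathcal S_k$ with $\|\mathcal S_k\|\le1$, and let the post-smoother be its adjoint. Let $Q_k$ be the energy-orthogonal projection onto the complement of the coarse space. Assume only a two-grid bound $\|Q_k\mathcal S_k\|^2\le\varrho<1$ on every level.

The error iteration $M_k$ of the V-cycle is symmetric and positive semi-definite. With $\lambda_k=\|M_k\|$ and $\lambda_0=0$, the standard recursion gives
$$
(M_kv,v)\le(1-\lambda_{k-1})\|Q_k\mathcal S_kv\|^2+\lambda_{k-1}\|\mathcal S_kv\|^2 .
$$
Hence $1-\lambda_k\ge(1-\varrho)(1-\lambda_{k-1})$, and Assumption 2.1 holds with $\kappa=(1-\varrho)^{-l}$.

The resulting estimate for the plain V-cycle is of order $\kappa$ cycles per digit. By Corollary 4.4(b), for fixed $\varrho\in(0,1)$ and large $l$, at most $(1-\varrho)^{-0.61\,l}$ cycles reduce the error by any fixed power of $\kappa$. The V-cycle itself is unchanged, and the line search is performed on the finest grid only. This setting includes plain aggregation with uniform two-grid convergence, where over-correction is a familiar device [3].

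**Remark 6.1.** The condition $\omega>1$ is used in an essential way in Lemma 3.2. For $\omega=1$ the function $\psi$ in (2) vanishes identically. The steplengths can then alternate between two very different values [1], and Lemma 3.4(b) fails. We do not know whether exact line search, alternated with basic steps, gives an exponent below $1$. The exact exponent in Corollary 5.1(a) is also open, as is the question whether frequent switching can lower it.
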